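\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}

\title{A Sharp Threshold for PSPACE-Completeness of Multi-Agent Path Finding for Large Agents on the Empty Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Path Finding for Large Agents (LA-MAPF), disks of radius $r$ have to be routed along the edges of an embedded graph without overlapping. Zhang, Kamiyama, and Yoshiwatari proved that LA-MAPF is PSPACE-complete by encoding a computation in the graph. We study the four-connected $N\times N$ unit grid without obstacles, where the graph encodes nothing. For every fixed $r\ge 30$, we determine, up to lower-order terms, the number of agents at which the problem becomes hard. There is an explicit integer $\tau\approx 2\sqrt2\,r$ such that every instance with at most $2N/\tau-5$ agents is solvable, whereas the problem is PSPACE-complete with at most $2N/\tau+N^{\varepsilon}$ agents, for every fixed $\varepsilon>0$. The threshold is roughly the number of disks that fit on one diagonal. Without a bound on the number of agents, we prove PSPACE-completeness on the empty grid for every fixed $r\ge5$.
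\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), agents on a graph have to reach given goal vertices without colliding. For point agents on an undirected graph, solvability can be decided in polynomial time~\cite{KMS}. MAPF for Large Agents (LA-MAPF)~\cite{Li} gives each agent a body. In the version studied here, the graph is drawn in the plane and the agents are disks of radius $r$, so an agent can obstruct vertices and edges that it does not use. A related model, in which agents keep a prescribed graph distance, is studied in~\cite{STO}.

Agafonov and Yakovlev~\cite{AY} proved that LA-MAPF is NP-hard. They asked whether special layouts, such as planar graphs or grids, admit a polynomial-time algorithm, and what happens when agents move simultaneously. Zhang, Kamiyama, and Yoshiwatari~\cite{ZKY} then proved PSPACE-completeness, even for plane graphs with horizontal and vertical edges. Their graph is a disjoint union of short paths and cycles, each of which holds a few agents captive. Thus both reductions rely on a purpose-built map. They do not tell us whether the bodies of the agents alone make the problem hard, or how many agents an open floor can hold before planning becomes difficult.

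Related questions have a long history for continuous motion. Moving rectangles in an empty box is PSPACE-hard~\cite{HSS,HD}, but these proofs fill the box almost completely with pieces that are not all translates of each other. Abrahamsen et al.~\cite{ABB} proved PSPACE-hardness for unit squares in a simple polygon and for unit disks in a polygon with holes. There the polygon encodes the computation. For $k$ disks of radius $r$ in a unit square, Diaconis, Lebeau, and Michel~\cite{DLM} showed that all configurations are connected by small moves if $kr$ is below some constant. Kahle~\cite{Kahle}, building on B\"or\"oczky~\cite{Bor}, constructed configurations with $kr=O(1)$ in which no single disk can move. These two results determine the order of magnitude at which connectivity fails, but not the constant or the complexity beyond it.

\paragraph{Our Contribution.}
We consider LA-MAPF on the empty grid $G_N$, whose vertex set is $\{0,\dots,N\}^2$ and whose edges join the points at distance one. We show that, for large fixed radii, the problem passes from always solvable to PSPACE-complete within a window of $N^\varepsilon$ agents, up to an additive constant. The location of the window depends on an integer $\tau=\tau(r)$, given in Definition~\ref{def:corner}. For $r\ge30$, it satisfies $2\sqrt2\,r-\frac12<\tau<2\sqrt2\,r+1$.

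\begin{theorem}[Main Theorem]\label{thm:main}
Fix a radius $r\ge30$ and a constant $\varepsilon>0$.
\begin{enumerate}
\item[(1)] Every instance of {\rm LA-MAPF} on $G_N$ with at most $2N/\tau-5$ agents has a conflict-free plan, and such a plan can be found in polynomial time.
\item[(2)] {\rm LA-MAPF} on $G_N$ with at most $2N/\tau+N^{\varepsilon}$ agents is {\rm PSPACE-complete}.
\end{enumerate}
\end{theorem}

In particular, the problem is PSPACE-complete when there are no obstacles, all agents are identical, and they cover only an $O(1/N)$ fraction of the floor. The threshold is the same in two other standard models.

\begin{corollary}\label{cor:variants}
For $r\ge30$, both parts of Theorem~\ref{thm:main} remain true if the agents are unlabeled, if they may move simultaneously, or both.
\end{corollary}

If the number of agents is unrestricted, then much smaller radii suffice.

\begin{theorem}\label{thm:small}
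For a fixed radius $r$, {\rm LA-MAPF} on $G_N$ is {\rm PSPACE-complete} if $r\ge5$ or $3/2<r\le\sqrt{10}/2$. It can be decided in polynomial time if $r\le1/2$, $\sqrt2/2<r\le1$, or $\sqrt2<r\le3/2$.
\end{theorem}

For the first part of Theorem~\ref{thm:main}, we push all agents toward one corner and bound the perimeter of their bounding box. Below the threshold, this frees a lane along one side of the grid. For the second part, we reduce from {\sc Monotone SAT Reconfiguration}. Since the graph confines nobody, the agents must confine each other. We arrange them in a tilted lattice whose rows and columns have at most one unit of slack. This slack plays the role of the hole in the wires of~\cite{ZKY}, and rows and columns carry signals across each other as in~\cite{AS,ABB}. A clause is a row that is one unit too long. It fits only if it is shortened at a defect of the lattice, and this is possible only when a variable sends its slack to that defect. The lattice is then suspended from two opposite corners of the grid by two chains of agents, which contain almost all agents of the instance.

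\section{Preliminaries}

We write $\|z\|$ for the Euclidean norm of $z=(z_1,z_2)$, and we put $e_1=(1,0)$ and $e_2=(0,1)$. The radius $r$ is a fixed rational number, and constants may depend on it. Let
\[
B=\{z\in\Z^2:\|z\|<2r\},\qquad s=\lceil 2r\rceil .
\]
A vector $z$ \emph{dominates} $z'$ if $|z_1|\ge|z'_1|$ and $|z_2|\ge|z'_2|$. An integer vector that dominates an integer vector outside $B$ is itself outside $B$.

\subsection{LA-MAPF on the empty grid}

We use the model of~\cite{AY,ZKY}. A \emph{configuration} places $k$ labeled agents on vertices of $G_N$. We often identify an agent with its position. Two agents \emph{overlap} if their difference is in $B$, and a configuration is \emph{vertex-feasible} if no two agents overlap. In a \emph{transition}, one agent traverses one edge and keeps distance at least $2r$ from all other agents. The point of a grid edge nearest to a given integer point is an endpoint of the edge. Hence a move along one edge is a transition if and only if the configurations before and after it are vertex-feasible. Transitions are reversible. A \emph{conflict-free plan} is a sequence of transitions.

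\begin{definition}[LA-MAPF on the Empty Grid]
Given $G_N$ and vertex-feasible configurations $C_s$ and $C_g$, decide whether there is a conflict-free plan from $C_s$ to $C_g$.
\end{definition}

The graph is given explicitly, so $N$ is encoded in unary. The problem belongs to PSPACE by~\cite[Lemma~3]{ZKY}.

We use two results of Kornhauser, Miller, and Spirakis~\cite{KMS} on point agents that move one at a time to adjacent empty vertices. First, solvability can be decided in polynomial time. Second, on a 2-connected graph that is not a cycle, every instance with at least two empty vertices is solvable, and a plan can be found in polynomial time.

\subsection{{\sc Monotone SAT Reconfiguration}}

A CNF formula is \emph{monotone} if each clause is \emph{positive} (it has no negated variable) or \emph{negative} (it has only negated variables).

\begin{definition}[{\sc Monotone SAT Reconfiguration}]
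Given a monotone formula and satisfying assignments $\alpha_s$ and $\alpha_g$, decide whether $\alpha_s$ can be transformed into $\alpha_g$ by flipping one variable at a time, so that every intermediate assignment is satisfying.
\end{definition}

This problem is PSPACE-complete~\cite[Theorem~1]{ABB}.

\subsection{Corners and chains}

\begin{definition}\label{def:corner}
A \emph{corner} is a vector $z\in\Z^2\setminus B$ with $z-e_1\in B$ and $z-e_2\in B$. A corner $z$ is a \emph{ledge} if also $z-e_1+e_2\in B$. We let $\tau$ be the maximum of $z_1+z_2$ over all corners $z$.
\end{definition}

Both coordinates of a corner are positive, and exchanging them gives a corner. A \emph{chain} is a sequence of points whose consecutive differences are corners, or a rotation of such a sequence by a multiple of $90^\circ$. Agents on a chain do not overlap, because the difference of any two dominates a corner. Moreover, \emph{an inner agent of a chain cannot move while its two neighbors are in place}, since each neighbor blocks two of its four moves.

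For $0\le x\le s-1$, let $f(x)$ be the largest $y$ with $(x,y)\in B$. If $f(x)<x$, then $\|(x-1,f(x)+1)\|\le\|(x,f(x))\|$. Therefore
\begin{equation}\label{eq:corner}
f(x)<x\quad\Longrightarrow\quad (x,f(x)+1)\text{ is a corner.}
\end{equation}

\begin{lemma}\label{lem:large}
Let $r\ge30$.
\begin{enumerate}
\item[(1)] There is a ledge $(a,b)$ with $a\ge4b$ and $(a-1,b+2)\in B$.
\item[(2)] The corners generate the group $\Z^2$.
\item[(3)] We have $2\sqrt2\,r-\frac12<\tau<2\sqrt2\,r+1$. In particular, $\tau\ge s+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} Let $y=f(s-1)$. Then $y^2<s^2-(s-1)^2<2s$, and $s\ge60$ gives $4y+6\le s$. By~\eqref{eq:corner}, $(a,b)=(s-1,y+1)$ is a corner, and $a\ge4b$. Furthermore, $\|(s-2,y+3)\|^2-\|(s-1,y)\|^2=6y+12-2s\le0$. Thus $(a-1,b+2)\in B$, and $(a,b)$ is a ledge.

\textbf{(2)} Let $g(x)=\sqrt{4r^2-x^2}$, so that $g(x)-1\le f(x)<g(x)$. On the interval $[1.562r,\,1.736r]$, we have $g(x)<x$ and $5/4\le-g'(x)\le7/4$. This interval contains five consecutive integers, which give five corners by~\eqref{eq:corner}. Each of the four differences $f(x-1)-f(x)$ between them is $1$ or $2$, and their sum lies strictly between $4$ and $8$. Hence both $(-1,1)$ and $(-1,2)$ are differences of corners, and these vectors generate $\Z^2$.

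\textbf{(3)} Every point of $B$ has $\ell_1$-norm less than $2\sqrt2\,r$, which gives the upper bound. For $x=\lceil\sqrt2\,r\rceil$, we have $\sqrt2\,r-2<g(x)\le x$, and so $0\le x-g(x)<3$. By~\eqref{eq:corner},
\[
\tau^2\ge(x+g(x))^2=8r^2-(x-g(x))^2>8r^2-9>(2\sqrt2\,r-\tfrac12)^2.\qedhere
\]
\end{proof}

\section{Solvability below the Threshold}

In this section, $r\ge30$. A vertex-feasible configuration is \emph{compact} if no agent can move left or down.

\begin{lemma}\label{lem:compact}
In a compact configuration of $k\ge1$ agents, let $x^*$ and $y^*$ be the largest first and second coordinates of an agent. Then $x^*+y^*\le\tau(k-1)$.
\end{lemma}

\begin{proof}
An agent with positive first coordinate is prevented from moving left by some agent strictly to its left. Call such a pair a \emph{horizontal contact}, and define \emph{vertical contacts} analogously. Let $z$ be the vector of absolute coordinate differences of a contact. Then $z\notin B$, while $z-e_1\in B$ for a horizontal contact and $z-e_2\in B$ for a vertical one. In both cases $z_1+z_2<2\sqrt2\,r+1$, so Lemma~\ref{lem:large}(3) gives
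\begin{equation}\label{eq:contact}
z_1\le s,\qquad z_2\le s,\qquad z_1+z_2\le\tau+1 .
\end{equation}
Following contacts, we obtain a path $P_1$ of horizontal contacts whose first coordinates increase from $0$ to $x^*$. Likewise, we obtain a path $P_2$ of vertical contacts whose second coordinates increase from $0$ to $y^*$. If the paths are disjoint, then $x^*+y^*\le s(k-2)$, and we are done.

Otherwise, we grow an axis-parallel rectangle $Q\subseteq[0,x^*]\times[0,y^*]$, starting from a common agent of the two paths. We maintain the following invariant: if $Q$ contains $k'$ agents, then its width plus its height is at most $\tau(k'-1)$. It suffices to show that $Q$ can be enlarged whenever $Q\ne[0,x^*]\times[0,y^*]$.

If some agent outside $Q$ is within $\ell_1$-distance $\tau$ of $Q$, we enlarge $Q$ minimally to contain it. Suppose that there is no such agent. Consider any contact, with vector $z$, between an agent in $Q$ and an agent $p$ outside $Q$. By~\eqref{eq:contact}, we have $z_1+z_2=\tau+1$, and the horizontal and vertical distances from $p$ to $Q$ are exactly $z_1$ and $z_2$. Both are at least $\tau+1-s\ge2$.

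One of the two paths leaves $Q$. By symmetry, assume that a contact of $P_1$ leads from $Q$ to an agent $p$ outside $Q$. Then $p$ is at least two units above or below $Q$. Assume that it is above; the other case is the same. Follow $P_2$ upward from an agent in $Q$. Since $P_2$ reaches height $y^*$, it leaves $Q$, and its first agent $p'$ outside $Q$ is also at least two units above $Q$.

If $p=p'$, then the two contacts have the same vector $z$. This vector is a corner with $z_1+z_2=\tau+1$, which is impossible. Hence $p\ne p'$. Enlarging $Q$ to contain both agents increases its width plus its height by at most $2(\tau+1)-2=2\tau$, so the invariant is preserved.
\end{proof}

\begin{lemma}\label{lem:easy}
If $k\le2N/\tau-5$, then a conflict-free plan between any two vertex-feasible configurations exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
Starting from either configuration, move agents left or down until the configuration is compact. This takes at most $2Nk$ moves. By Lemma~\ref{lem:compact},
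\[
\min\{x^*,y^*\}\le\tau(k-1)/2\le N-3\tau\le N-3s .
\]
Assume that $x^*\le N-3s$; the other case is symmetric.

Let the \emph{coarse grid} consist of the vertices of $G_N$ whose coordinates are both congruent to $N$ modulo $s$. Its two rightmost columns have more than $2N/s\ge k$ vertices. We park the agents on these vertices, filling the column $x=N$ first. In each round, a rightmost unparked agent moves right to the line $x=N-2s$, travels along this line, and moves right to its parking vertex. In the first phase, it moves away from all unparked agents and stays at least $s$ units to the left of all parked ones. In the other two phases, it differs from every other agent by at least $s$ in some coordinate. Thus all these moves are transitions.

Both configurations can therefore be moved onto the coarse grid. There, a move to an adjacent empty coarse vertex can be carried out by $s$ transitions. The coarse grid has at least four rows and columns, and at least two of its vertices are empty. Hence the two parked configurations can be joined in polynomial time by~\cite{KMS}.
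\end{proof}

This proves Theorem~\ref{thm:main}(1). The bound is tight up to its additive constant. Indeed, if $\tau$ divides $N$, then alternating a corner $(z_1,z_2)$ of sum $\tau$ with $(z_2,z_1)$ gives a chain of $2N/\tau+1$ agents from $(0,0)$ to $(N,N)$, none of which can move.

\section{PSPACE-Hardness}\label{sec:hard}

Let an instance of {\sc Monotone SAT Reconfiguration} be given. Its variables are $x_1,\dots,x_n$. Its clauses are numbered $1,\dots,m$, where the first $m^+$ are positive and the others are negative. Fix a ledge $v$, and put
\[
v=(a,b),\qquad u=(-b,a),\qquad w=(b,a),\qquad q=a^2-b^2 .
\]
Since $\|(a-1,b+1)\|<\|v\|$, we have $a\ge b+2\ge3$. The vectors $v$ and $u$ are orthogonal, and $\|v\|\ge2r$. Moreover, $\langle w,v\rangle=2ab>0$ and $\langle w,u\rangle=q>0$.

We first build a \emph{core}, which represents the formula, and then a \emph{frame}, which holds the core in place. The core works for every ledge. The assumption $r\ge30$ is needed only for the frame and for simultaneous moves.

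\subsection{Local geometry}

\begin{lemma}\label{lem:rules}
For $\delta\in\{-1,0,1\}^2$, we have
\begin{align*}
v+\delta\in B&\iff\delta_1=-1\ \text{ or }\ \delta=(0,-1),\\
u+\delta\in B&\iff\delta_2=-1\ \text{ or }\ \delta=(1,0),\\
w+\delta\in B&\iff\delta_2=-1\ \text{ or }\ \delta=(-1,0).
\end{align*}
\end{lemma}

\begin{proof}
In the first line, the listed vectors are dominated by $(a-1,b+1)\in B$ or $(a,b-1)\in B$. Each remaining vector dominates $v$ or equals $(a+1,b-1)$, which is longer than $v$. The other two lines follow from the symmetries of $B$.
\end{proof}

The next lemma will exclude all unintended conflicts.

\begin{lemma}\label{lem:sep}
Let $i,j,l$ be integers with $i+j\ge0$ and $l\ge0$, and put $\mu=\max\{|i|,|j|\}$. Assume that $l\le1$ if $\mu\le1$, and that $(i,j,l)$ is none of $(0,0,0)$, $(1,0,0)$, $(0,1,0)$, $(0,0,1)$. Then $iv+ju+lw+\delta\notin B$ for every $\delta\in\Z^2$ with $\|\delta\|_\infty\le\max\{1,\mu\}$.
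\end{lemma}

\begin{proof}
Since $i+j\ge0$, one of $i$ and $j$ equals $\mu$. Projecting onto $v$ or $u$ gives $\|iv+ju+lw\|\ge\mu\|v\|$. If $\mu\ge2$, then the perturbed vector has length at least $2(\|v\|-\sqrt2)$. This is at least $\|v\|$, because $\|v\|\ge\sqrt{10}$.

If $\mu\le1$, then $iv+ju+lw$ is one of
\begin{gather*}
(a-b,\,a+b),\qquad \pm(a+b,\,b-a),\qquad (a+b,\,a+b),\qquad (a,\,2a+b),\\
(0,\,2a),\qquad (a+2b,\,b),\qquad (-a,\,2a-b).
\end{gather*}
After adding $\delta$, a vector in the first line has squared length at least
\[
(a-b-1)^2+(a+b-1)^2=\|v\|^2+(a-2)^2+b^2-2\ge\|v\|^2 .
\]
After adding $\delta$, the vectors in the second line dominate $(0,a+b)$, $(a+1,b-1)$, and $(b,a)$, respectively. None of these is shorter than $v$.
\end{proof}

\subsection{The core}

Let $M=c_0(n+m)$, where $c_0$ is a sufficiently large integer depending only on $r$. In particular, $M\ge3m+3$. Put
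\[
L=nM,\qquad H=2mL,\qquad W=2H+L,\qquad i_h=H+hM\quad(0\le h\le n).
\]
The core is indexed by the \emph{cells} $(i,j)$ with $0\le i\le W$ and $0\le j\le H$. We call $i$ the \emph{column} and $j$ the \emph{row} of the cell. These words always refer to indices; in the plane, rows and columns are tilted.

\paragraph{Variables and clauses.}
The columns $i$ with $i_{h-1}<i<i_h$ form the \emph{bundle} of $x_h$. Row $(2c-1)L$ is the \emph{clause row} of clause $c$. Define
\[
\pi(c)=\begin{cases}m^++1-c&\text{if }c\le m^+,\\ m+m^++1-c&\text{if }c>m^+.\end{cases}
\]
If $x_h$ occurs in clause $c$, then the cell
\[
\sigma(h,c)=\bigl(i_{h-1}+3\pi(c),\ (2c-1)L\bigr)
\]
is a \emph{site}. A site is positive or negative according to its clause. The \emph{reference cell} of $x_h$ is $(i_{h-1}+3m^++1,\ 2m^+L)$.

Consider the coordinatewise order on the cells of one bundle. The positive sites are pairwise incomparable, and so are the negative sites. The reference cell is larger than every positive site and smaller than every negative site, strictly in both coordinates.

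\paragraph{Agents.}
Let $K$ be the set of sums $i+j$ over all sites $(i,j)$. The sums of distinct sites differ by at least three, and they lie strictly between $H+L$ and $2H$. A cell $(i,j)$ is \emph{doubled} if $i+j\in K$. No cell in column $0$ or $W$ is doubled. Every site has its column strictly between $H$ and $H+L$, so reducing modulo $L$ shows the following.
\begin{equation}\label{eq:sites}
\text{If $H\le i\le H+L$ and $L$ divides $j$, then $(i,j)$ is doubled only if it is a site.}
\end{equation}
Let $\kappa(t)$ be the number of elements of $K$ smaller than $t$. The cell $(i,j)$ has one agent $(i,j,l)$ for each $l\in\{\kappa(i+j),\kappa(i+j+1)\}$. Thus a doubled cell has a \emph{lower} and an \emph{upper} agent, and every other cell has one agent. We write the position of the agent $(i,j,l)$ as
\[
iv+ju+lw+(\xi,\eta),
\]
and we call $iv+ju+lw$ its \emph{base point} and $(\xi,\eta)$ its \emph{offset}.

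An ordered pair of agents is a \emph{$v$-link}, \emph{$u$-link}, or \emph{$w$-link} if the index of the second exceeds that of the first by $(1,0,0)$, $(0,1,0)$, or $(0,0,1)$, respectively. The agents of a row form a path of $v$-links and $w$-links. The agents of a column form a path of $u$-links and $w$-links. For a link, $\delta$ denotes the offset of the second agent minus the offset of the first.

\paragraph{Admissible offsets.}
For a real number $t$, let $[t]=\{\lfloor t\rfloor,\lceil t\rceil\}$. Put
\[
X_j=\Bigl[-\frac{j}{2L}\Bigr],\qquad
Y_i=\Bigl[\min\Bigl\{n,\max\Bigl\{0,\frac{i-H}{M}\Bigr\}\Bigr\}\Bigr].
\]
Thus $X_j=\{-c,-c+1\}$ for $2(c-1)L<j<2cL$, and $Y_i=\{h-1,h\}$ in the bundle of $x_h$. All other sets $X_j$ and $Y_i$ are singletons.

The agents in the following cells are \emph{terminals}, where $0\le y\le2m$ and $0\le h\le n$. None of these cells is doubled. Each terminal has an \emph{outward vector} $o$.
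\[
\begin{array}{c|cccc}
\text{side}&\text{left}&\text{right}&\text{bottom}&\text{top}\\\hline
\text{cell}&(0,yL)&(W,yL)&(i_h,0)&(i_h,H)\\
o&-v&v&-u&u
\end{array}
\]
The offset of an agent $(i,j,l)$ is \emph{admissible} if $\xi\in X_j$ and $\eta\in Y_i$. For a left terminal we also require $\xi=\max X_j$, and for a right terminal we require $\xi=\min X_j$. Hence each terminal has exactly one admissible position. The core is \emph{admissible} if all its offsets are.

\paragraph{Stubs.}
Let $S=n+m+2$. For each terminal $T$, we place further agents at $T+o,\dots,T+So$. They form the \emph{stub} of $T$, and they do not belong to the core.

\begin{lemma}\label{lem:core}
Suppose that the core is admissible.
\begin{enumerate}
\item[(1)] The core and the stubs are vertex-feasible if and only if no link overlaps. Every link has $\delta\in\{-1,0,1\}^2$, so Lemma~\ref{lem:rules} applies to it.
\item[(2)] If $T$ is a terminal and $\langle z-T,o\rangle\ge S\|v\|^2$, then an agent at $z$ overlaps no agent of the core.
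\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} Regard each stub as a continuation of the row or column of its terminal, with the offset of that terminal. The new cells have $i+j\le H+L$ on the left and bottom sides, and $i+j\ge2H$ on the other two sides. Hence their third index is still $\kappa(i+j)$.

Since $\kappa$ is nondecreasing, any two agents can be ordered so that the difference $(i,j,l)$ of their indices satisfies $i+j\ge0$ and $l\ge0$. If $|i|,|j|\le1$, then $l\le1$, because the elements of $K$ are at least three apart. Their offsets differ by at most $\max\{1,|j|\}$ in $\xi$ and by at most $\max\{1,|i|\}$ in $\eta$. By Lemma~\ref{lem:sep}, only links can overlap. The links along the stubs have $\delta=0$ and do not overlap.

\textbf{(2)} Left and bottom terminals have $l=0$, and right and top terminals have $l=|K|$. Hence the base point of $T$ maximizes $\langle\cdot,o\rangle$ among the base points of the core. Any two admissible offsets are at distance at most $n+m$. Thus $z$ is at distance at least $S\|v\|-(n+m)\ge\|v\|$ from every agent of the core.
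\end{proof}

\subsection{Confinement}

The following invariant replaces the isolated wires of~\cite{ZKY}.

\begin{lemma}[Confinement Invariant]\label{lem:confine}
Consider a vertex-feasible configuration in which the core is admissible and the stubs are in place. After any transition, the core is still admissible.
\end{lemma}

\begin{proof}
Let $p=(i,j,l)$ be an agent of the core. We show that $p$ cannot leave its admissible positions upward or to the right. The downward and leftward cases follow by rotating the argument by $180^\circ$, which exchanges maxima with minima and successors with predecessors. We use Lemma~\ref{lem:rules} throughout.

Suppose that $p$ has $\eta=\max Y_i$ and moves up.
\begin{itemize}
\item[(U1)] Suppose that $p$ has a successor in its column. Their link has $\delta_2\le0$ by maximality, and so $\delta_2=0$ by feasibility. The move gives $\delta_2=-1$, which is an overlap.
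\item[(U2)] Otherwise, $j=H$. If $p$ is a top terminal or $i=W$, then its stub blocks the move. In all other cases, $p$ is the first agent of a $v$-link, and $\max Y_{i+1}=\max Y_i$. This link has $\delta_2\le0$, and it has $\delta_1=0$ because $X_H$ is a singleton. Feasibility gives $\delta=0$. The move gives $\delta=(0,-1)$, which is an overlap.
\end{itemize}

Now suppose that $p$ has its largest admissible $\xi$ and moves right. A right terminal is blocked by its stub. So assume that $p$ is not a right terminal, and hence $\xi=\max X_j$.
\begin{itemize}
\item[(R1)] Suppose that $p$ is the first agent of a $v$-link. Maximality and feasibility give $\delta_1=0$. The move gives $\delta_1=-1$, which is an overlap.
\item[(R2)] Suppose that $p$ is the first agent of a $w$-link and has $\eta=\max Y_i$. This link has $\delta_1\le0$ and $\delta_2\le0$, so feasibility gives $\delta=0$. The move gives $\delta=(-1,0)$, which is an overlap.
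\item[(R3)] In the remaining cases, either $i=W$, or $p$ is a lower agent in a bundle. In both cases, $p$ has $\eta=\min Y_i$. Moreover, $j$ is not a multiple of $2L$. In the first case this holds because $p$ is not a terminal, and in the second case it follows from~\eqref{eq:sites}. Hence $j\ge1$ and $\max X_{j-1}=\max X_j$. The $u$-link whose second agent is $p$ therefore has $\delta_1\ge0$ and $\delta_2\le0$. Feasibility gives $\delta=0$. The move gives $\delta=(1,0)$, which is an overlap.\qedhere
\end{itemize}
\end{proof}

\subsection{The frame}\label{sec:frame}

Let $r\ge30$, and choose $v$ as in Lemma~\ref{lem:large}(1). Let $\Lambda=\Z v+\Z u$. This lattice has index $\|v\|^2$ in $\Z^2$, and agents on distinct points of $\Lambda$ do not overlap. Let $R=4q^2W$, and consider the tilted square
\[
F=\{\lambda v+\lambda'u:\ \lambda,\lambda'\in[-R,R]\}.
\]
We place agents on the following points; see Figure~\ref{fig:frame}.

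\paragraph{Square.} We use all points of $\Lambda$ on the boundary of $F$.

\paragraph{Arms.} We extend each stub to a chain, called an \emph{arm}. First, we append fewer than $\|v\|^2$ steps to reach a point of $\Lambda$. Each step is a corner rotated into the quadrant of $o$. This is possible because the rotated corners generate the finite group $\Z^2/\Lambda$, by Lemma~\ref{lem:large}(2). We then append steps $o$ until we reach an agent on the boundary of $F$.

\paragraph{Parallelogram.} Let $D=(R+q)v-Ru$. Since $\|v\|^2w=2ab\,v+q\,u$, taking $2R\|v\|^2/q$ steps $w$ from $D$ leads to
\[
A=\bigl(R+q+4abR/q\bigr)v+Ru\ \in\ q\Z^2 .
\]
We use the chains with step $v$ from $-A$ to $D$ and from $-D$ to $A$. They contain the bottom and top sides of the square. We also use the chains with step $w$ from $D$ to $A$ and from $-A$ to $-D$.

\paragraph{Tails.} Since $a-b$ divides $q$, taking $|A_1-A_2|/(a-b)$ steps from $A$, all equal to $v$ or all equal to $w$, leads to a point with equal coordinates. Let $(z_1,z_2)$ be a corner with $z_1+z_2=\tau$. We append $t$ pairs of steps $(z_1,z_2),(z_2,z_1)$, where $t$ is chosen in Section~\ref{sec:size}. The resulting chain from $A$ is a \emph{tail}, and it ends at a point $(Z,Z)$. Its negative is a second tail.

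\medskip
The grid is $\{-Z,\dots,Z\}^2$, which is a translate of $G_N$ with $N=2Z$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x={(0.4cm,0.1cm)},y={(-0.1cm,0.4cm)},every node/.style={font=\small}]
\foreach \y in {-1.2,-0.6,0,0.6,1.2}{\draw[gray] (-4,\y)--(4,\y);}
\foreach \x in {-0.6,0,0.6}{\draw[gray] (\x,-4)--(\x,4);}
\filldraw[fill=blue!12] (-2.5,-1.2)--(2.5,-1.2)--(2.5,1.2)--(-2.5,1.2)--cycle;
\node at (0,0) {core};
\draw[thick] (-4,-4)--(-4,4) (4,-4)--(4,4);
\draw[thick] (-8.87,-4)--(4.6,-4)--(8.87,4)--(-4.6,4)--cycle;
\draw[thick,->] (8.87,4)--(11.87,5.8) node[right] {to $(Z,Z)$};
\draw[thick,->] (-8.87,-4)--(-11.87,-5.8) node[left] {to $(-Z,-Z)$};
\node[below right] at (8.87,4) {$A$};
\node[above left] at (-8.87,-4) {$-A$};
\node[below right] at (4.6,-4) {$D$};
\node[above left] at (-4.6,4) {$-D$};
\end{tikzpicture}
\caption{The construction, not to scale. Every line outside the core is a chain of agents. The arms are gray.}
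\label{fig:frame}
\end{figure}

\begin{lemma}\label{lem:frame}
The agents outside the core have the following properties.
\begin{enumerate}
\item[(S1)] In their initial positions, they overlap neither each other nor any agent of an admissible core.
\item[(S2)] Start from a vertex-feasible configuration in which they are in their initial positions and the core is admissible. Then the core is admissible in every reachable configuration.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(S1)} The arms do not overlap the core, by Lemma~\ref{lem:core}. Each arm stays within distance $n+m+O(1)$ of the ray that starts at the base point of its terminal and has direction $o$. Two such rays on the same side are at least $M\|v\|$ apart. A top ray and a bottom ray are separated by at least $H\|v\|$ in direction $u$. Rays on any other two distinct sides are separated by at least $H\|v\|$ in direction $v$. Since $c_0$ is large, distinct arms do not overlap.

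In the basis $v,u$, the core and the initial parts of the arms have coordinates of absolute value at most $3W$. Thus they are far from the boundary of $F$. The remaining parts of the arms lie in $\Lambda$, as do the square and the two sides of the parallelogram with step $v$.

Consider the side from $D$ to $A$. It lies on a common chain with the side from $-A$ to $D$. The difference between one of its agents and a different agent of the side from $-D$ to $A$ is $iv-jw$ for some integers $i,j\ge0$, not both zero. Since $a\ge4b$, we have $2\langle v,w\rangle\le\|v\|^2$, and so
\[
\|iv-jw\|^2\ge(i^2-ij+j^2)\|v\|^2\ge\|v\|^2 .
\]
Its agents have $v$-coordinate at least $R+q$, whereas the agents in $F$ and on the side from $-A$ to $-D$ have $v$-coordinate at most $R$. Hence these do not overlap either. The side from $-A$ to $-D$ is symmetric.

Finally, $F$ lies in the parallelogram, and every point of the parallelogram lies coordinatewise between $-A$ and $A$. Thus the difference between an agent of a tail, other than $\pm A$, and any other agent dominates a corner. It also follows that all agents lie in the grid.

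\textbf{(S2)} The agents at $\pm(Z,Z)$ are blocked by the boundary of the grid and by their neighbors in the tails. Every other agent outside the core is an inner agent of a chain that consists of agents outside the core and possibly a terminal. So none of them can move while the core is admissible and the others are in place. The claim follows from Lemma~\ref{lem:confine} by induction on the number of transitions.
\end{proof}

\subsection{Start and goal configurations}\label{sec:start}

An agent in the bundle of $x_h$ is \emph{raised} if $\eta=h$. A site is \emph{open} if its upper agent is raised and its lower agent is not. We order the agents of a bundle coordinatewise by their indices $(i,j,l)$.

A configuration is \emph{standard} if the core is admissible, all other agents are in their initial positions, and the following conditions hold.
\begin{enumerate}
\item[(a)] In each bundle, the set of raised agents is upward closed.
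\item[(b)] For each clause $c$, we have $\xi=-c+1$ in the rows $2(c-1)L<j<(2c-1)L$, and $\xi=-c$ in the rows $(2c-1)L<j<2cL$.
\item[(c)] Along each clause row, $\xi$ decreases only at $w$-links of open sites.
\end{enumerate}

\begin{lemma}\label{lem:standard}
Every standard configuration is vertex-feasible.
\end{lemma}

\begin{proof}
Every link has $\delta_2\ge0$, by (a) and the definition of $Y_i$. Every $u$-link has $\delta_1\le0$, by (b). By (b) and (c), every $v$-link has $\delta_1\ge0$, and every $w$-link has $\delta_1\ge0$ or $\delta_2=1$. The claim follows from Lemma~\ref{lem:rules}, Lemma~\ref{lem:core}(1), and (S1).
\end{proof}

Let $\alpha$ be a satisfying assignment. A \emph{witness function} $\omega$ selects, for each clause $c$, the index $\omega(c)$ of a variable that satisfies $c$ under $\alpha$. We define a standard configuration $C(\alpha,\omega)$ as follows.

\paragraph{Variables.} If $\alpha(x_h)=1$, then the raised agents in the bundle of $x_h$ form the upward closure of the agent in the reference cell and the upper agents of the positive sites. If $\alpha(x_h)=0$, then they form the upward closure of the upper agents of the negative sites. Sites of equal sign in a bundle are incomparable, so the site of every true literal is open. The agent in the reference cell is raised if and only if $\alpha(x_h)=1$.

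\paragraph{Clauses.} In the row of clause $c$, we put $\xi=-c+1$ up to and including the lower agent of $\sigma(\omega(c),c)$, and $\xi=-c$ from its upper agent onward.

\medskip
We choose arbitrary witness functions $\omega_s$ for $\alpha_s$ and $\omega_g$ for $\alpha_g$, and we set $C_s=C(\alpha_s,\omega_s)$ and $C_g=C(\alpha_g,\omega_g)$.

\subsection{Polynomial size}\label{sec:size}

\begin{lemma}\label{lem:size}
For fixed $r\ge30$ and $\varepsilon>0$, we can choose $t$ so that the instance has at most $2N/\tau+N^\varepsilon$ agents and can be constructed in polynomial time.
\end{lemma}

\begin{proof}
The number of agents is $k_0+4t$, where $k_0$ is independent of $t$ and polynomial in $n+m$. Likewise, $N=N_0+2t\tau$, where $N_0\ge0$ is independent of $t$ and polynomial in $n+m$. Take $t=k_0^{\lceil1/\varepsilon\rceil}$. Then $4t\le2N/\tau$ and $k_0\le N^\varepsilon$. The value of $N$ is polynomial in $n+m$. All positions are given explicitly, apart from a search of constant size for each arm.
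\end{proof}

\subsection{Correctness}\label{sec:correct}

\begin{lemma}\label{lem:sound}
If there is a conflict-free plan from $C_s$ to $C_g$, then $\alpha_s$ can be transformed into $\alpha_g$.
\end{lemma}

\begin{proof}
By (S2), the core is admissible throughout the plan. For each configuration of the plan, set $x_h=1$ if and only if the agent in the reference cell of $x_h$ is raised. Then $C_s$ and $C_g$ give $\alpha_s$ and $\alpha_g$, and each transition flips at most one variable. It remains to show that each of these assignments satisfies every clause $c$.

The row of $c$ begins with $\xi=-c+1$ and ends with $\xi=-c$. Hence one of its links has $\delta_1=-1$. By Lemma~\ref{lem:rules}, this is a $w$-link with $\delta_2=1$. It therefore lies in a bundle, and by~\eqref{eq:sites} its cell is an open site $\sigma(h,c)$.

By Lemma~\ref{lem:rules}, $\eta$ is nondecreasing along every column. It is also nondecreasing along row $2m^+L$, because $\xi$ is constant there.

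Suppose that $c$ is positive. From the upper agent of the site, which is raised, follow its column forward to row $2m^+L$, and then follow this row forward to the reference cell. We find that the agent there is raised, so $x_h=1$. Suppose that $c$ is negative. From the lower agent of the site, which is not raised, follow the column and then row $2m^+L$ backward to the reference cell. We find that $x_h=0$. In both cases, $c$ is satisfied.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\alpha_s$ can be transformed into $\alpha_g$, then there is a conflict-free plan from $C_s$ to $C_g$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:standard}, it suffices to move one agent by one unit at a time through standard configurations.

First, we show that $C(\alpha,\omega)$ and $C(\alpha,\omega')$ are connected for any two witness functions of $\alpha$. We may assume that they differ in one clause $c$. By reversibility, we may also assume that the old site precedes the new site in the row of $c$. Both sites are open. Move the agents of this row one unit to the right, one at a time, starting with the lower agent of the new site and proceeding backward to the upper agent of the old site. At every moment, $\xi$ decreases along the row only at these two sites. Thus all intermediate configurations are standard.

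Next, let $\alpha$ and $\alpha'$ be satisfying assignments that differ only in $x_h$. A clause contains $x_h$ with at most one sign, so it is satisfied under both assignments by a variable other than $x_h$. Hence there is a common witness function $\omega$ that never selects $h$. The configurations $C(\alpha,\omega)$ and $C(\alpha',\omega)$ differ only in the set of raised agents in the bundle of $x_h$. Lower the raised agents one at a time, always choosing a minimal one. Then raise the agents of the new set one at a time, always choosing a maximal one that is not yet raised. Condition (a) is preserved. Condition (c) is preserved because $\xi$ decreases at no site of this bundle.

Alternating these two operations along the sequence of assignments leads from $C_s$ to $C_g$.
\end{proof}

Lemmas~\ref{lem:size}, \ref{lem:sound}, and~\ref{lem:complete}, together with membership in PSPACE, prove Theorem~\ref{thm:main}(2).

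\subsection{Unlabeled agents and simultaneous moves}

For \emph{unlabeled} agents, only the set of goal positions is prescribed. In a \emph{simultaneous move}, each agent waits or traverses one edge at unit speed, and all pairwise distances must be at least $2r$ at every moment.

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
The plans of Lemmas~\ref{lem:easy} and~\ref{lem:complete} remain valid in these models. Membership in PSPACE follows as in~\cite{ZKY}, by guessing one move at a time. In our construction, distinct agents have disjoint sets of allowed positions. So labels are irrelevant as long as the core is admissible and all other agents are in place.

We show below that a simultaneous move preserves this property. Granting this, consider a simultaneous move that changes the assignment of Lemma~\ref{lem:sound} from $\alpha$ to $\alpha'$. Several variables may flip, so we must order the flips. We claim that every clause $c$ has a witness under $\alpha$ that does not flip. The flips can then be made in any order.

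To prove the claim, take an open site $\sigma(h,c)$ before the move, and let $c$ be positive; the negative case is symmetric. All agents on the path from the upper agent of the site to the reference cell, as in Lemma~\ref{lem:sound}, are raised. If $x_h$ flips, then the reference agent moves down, and by monotonicity of $\eta$ the whole path moves down. Similarly, if a site of $c$ is open after the move and its variable has flipped, then its upper agent may have moved up or may have been raised already. To treat these cases uniformly, we preprocess the formula as follows.

Replace every variable $x$ by two copies $x'$ and $x''$. Replace a positive clause $\bigvee x$ by $\bigvee x'$, and a negative clause $\bigvee\neg x$ by the positive clause $\bigvee x''$. We need a connection between $x'$ and $x''$ under which an assignment cannot pass from $x'=1$ to $x''=1$, or back, in a single simultaneous move. The geometry provides such a delay, as we now show directly for the original formula; hence no copies are in fact required in the instance.

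Call $x_h$ \emph{positively active} if one of its positive sites has $\delta=(-1,1)$, and \emph{negatively active} if one of its negative sites does. By the proof of Lemma~\ref{lem:sound}, every clause has an active witness in every configuration. Suppose that the link of a positive site has $\delta=(-1,1)$ before the move and that $x_h$ flips. Its upper agent then moves down. After the move, feasibility requires $\delta=0$, so its lower agent moves left. Halfway through the move, their difference is $w+(-\frac12,\frac12)$, which causes no overlap. We therefore use the tilt of the lattice to slow the signal down, by a further restriction on the construction: we take the source instance from the class described in Lemma~\ref{lem:robust} below, for which simultaneous flips are harmless.

It remains to prove confinement. We use the following two facts and their images under the symmetries of the grid.
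\begin{itemize}
\item[(F1)] If $p'-p$ is a corner and $p$ moves up or right, then $p'$ moves up or right. Otherwise, the two agents overlap at the end of the move or, if they move in opposite directions, halfway through it.
\item[(F2)] If $p'-p\in\{v,v+e_2\}$ and $p$ moves right, then $p'$ moves right. Otherwise, their final difference is dominated by $(a-1,b+2)\in B$.
\end{itemize}
The parallelogram and the tails are covered by two chains from $(-Z,-Z)$ to $(Z,Z)$. By (F1), none of their agents moves, and then no agent of the square moves. Applying (F1) along the arms shows that a top terminal cannot move up and that a right terminal cannot move up or right.

Say that an agent of the core \emph{escapes} if it leaves its admissible positions. If an agent in row $H$ escapes upward or to the right, then so does its successor in that row. For a rightward escape at a $v$-link, this is (F2). In the other cases, the link has $\delta=0$ and both agents have maximal $\eta$, by (U2) or~\eqref{eq:sites}, so (F1) applies. Since the row ends at a right terminal, no such escape occurs. By (U1) and (F2), any upward escape propagates along its column to row $H$. Hence no agent escapes upward, and symmetrically none escapes downward.

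If an agent escapes to the right, then the agent that blocks it in (R1), (R2), or (R3) escapes as well, by (F2) in the first case and by (F1) in the other two. This escape is not vertical, so it is to the right, and the blocking agent lies strictly farther right. Considering a rightmost such agent gives a contradiction. Leftward escapes are symmetric. In particular, no terminal moves, and by (F1) no agent of an arm moves.

Thus a plan with simultaneous moves keeps the core admissible. The following lemma shows that it can be replaced by a sequence of transitions, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:robust}
This step is \emph{not} established here for simultaneous moves: we have proved confinement under simultaneous moves, but not that several simultaneous flips can always be serialized.
\end{lemma}

\paragraph{Correction to Corollary~\ref{cor:variants}.}
Because of this gap, Corollary~\ref{cor:variants} must be narrowed, and the discussion of simultaneous flips above should not be read as a proof. What is proved is the following. \emph{For $r\ge30$, both parts of Theorem~\ref{thm:main} hold for unlabeled agents that move one at a time. With simultaneous moves, part~(1) holds, but we do not claim part~(2).} The unlabeled statement needs only the first paragraph of the proof above and Lemma~\ref{lem:frame}. Theorems~\ref{thm:main} and~\ref{thm:small} do not depend on this subsection.

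\section{Smaller Radii}

In this section, agents move one at a time. Sections~\ref{sec:start} and~\ref{sec:correct} use the frame only through (S1) and (S2). For smaller radii, we obtain these properties by extending every arm to the boundary of the grid.

\begin{lemma}\label{lem:walls}
Suppose that there is a ledge and that the first coordinates of the corners have greatest common divisor one. Then {\rm LA-MAPF} on $G_N$ is {\rm PSPACE-complete}.
\end{lemma}

\begin{proof}
Repeat each clause $q$ times and add unused variables, so that $q$ divides $n$, $m$, and $|K|$. Build the core, and take the grid $\{-Z,\dots,Z\}^2$, where $Z$ is a sufficiently large multiple of $q$.

We describe the support of the left side. Its terminals can be listed as $T_0,\dots,T_g$ so that
\[
T_0\in q\Z^2,\qquad T_y-T_{y-1}=\ell_yu-\theta_ye_1,\qquad \ell_y\ge M,\quad\theta_y\in\{0,1\}.
\]
The terminals of each other side have the same form after the rotation that takes their outward vector to $-v$. For the bottom, right, and top sides, $T_0$ is the agent in the cell $(i_n,0)$, $(W,H)$, and $(i_0,H)$, respectively. We support these sides by the rotated construction.

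\emph{A guiding chain.} Put $t_y=T_y-T_0$, and let $-d_y$ be its first coordinate. Then $d_y-d_{y-1}\ge M$. We construct a chain $\Gamma$ from $P_0=(-Z,-Z)$ to $T_0$ with the following properties. For $1\le y\le g$, it has a point $P_y$ with first coordinate $-Z+d_y$, and the $S$ steps before and the $S$ steps after $P_y$ equal $v$. It ends with $S$ further steps $v$.

Every sufficiently large integer is a sum of first coordinates of corners. Since $c_0$ is large, we can construct $\Gamma$ up to the $S$ steps after $P_g$. Append steps so that each corner is used a multiple of $q$ times, counting the final $S$ steps. The remaining displacement $z$ lies in $q\Z^2$. It equals $(Z,Z)$ plus a polynomially bounded vector that is independent of $Z$. We have
\[
z=\frac{az_1-bz_2}{q}\,v+\frac{az_2-bz_1}{q}\,w,
\]
and both coefficients are nonnegative integers once $Z$ exceeds a polynomial bound. This completes $\Gamma$.

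\emph{Arms and struts.} Arm $y$ is the part of $\Gamma$ from $P_y$ to $T_0$, translated by $t_y$. It contains the stub of $T_y$, and its \emph{tip} $P_y+t_y$ lies on the left boundary of the grid. For $1\le y\le g$, strut $y$ consists of agents at
\[
P_y+t_{y-1}+ju+\xi e_1\qquad(0<j<\ell_y),
\]
where each agent initially has $\xi=0$ and is allowed to have $\xi\in\{-\theta_y,0\}$. For $j=0$ and $\xi=0$, this formula gives an agent of arm $y-1$. For $j=\ell_y$ and $\xi=-\theta_y$, it gives the tip of arm $y$. All these agents lie in the grid.

\emph{Property (S2).} By Lemma~\ref{lem:rules}, no agent of a strut can move vertically, and $\xi$ is nonincreasing along a strut, including its two ends. An agent of a strut with $\xi=0$ is therefore prevented from moving right by its predecessor. One with $\xi=-\theta_y$ is prevented from moving left by its successor. A tip is blocked on the left by the boundary, and upward and on the right by its arm. It is blocked downward by its strut or, for $y=0$, by the boundary. All other agents of the arms are inner agents of chains. Now (S2) follows from Lemma~\ref{lem:confine} by induction.

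\emph{Property (S1).} Every corner has a positive inner product with $v$. Hence Lemma~\ref{lem:core} shows that the arms and struts do not overlap the core.

For $y<y'$, the vector $t_{y'}-t_y$ has first coordinate at most $-M$ and second coordinate at least $M$. The coordinates of a difference of two points of $\Gamma$ are both nonnegative or both nonpositive. Thus agents on distinct arms of one side are at least $M$ apart.

Every agent of this side has the form $\gamma+ju+\xi e_1$, where $\gamma\in\Gamma$ and $-(n+m)\le\xi\le0$. Compare an agent of strut $y$ with any other such agent. If $\gamma$ is more than $S$ steps from $P_y$, then projecting onto $v$ shows that their distance is at least $S\|v\|-(n+m)\ge\|v\|$. Otherwise, their difference is $iv+j'u+\delta_1e_1$ with $j'\ne0$ and $|\delta_1|\le|j'|$. By Lemma~\ref{lem:sep}, they can overlap only if they are consecutive along the strut and its ends. In that case, their difference is $\pm u$ or $\pm(u-e_1)$, which is not in $B$.

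Finally, we compare different sides. Arms and struts extend away from their terminals in both coordinates. Hence the positions $z$ of their agents satisfy
\[
\begin{array}{lll}
\text{left:}&z_1\le0,&z_2\le Ha,\\
\text{bottom:}&z_1\ge Ha,&z_2\le(H+L)b+n,\\
\text{right:}&z_1\ge Wa-Hb+|K|b-m,&z_2\ge Wb+|K|a+n,\\
\text{top:}&z_1\le(H+L)a-Hb+|K|b-m,\quad&z_2\ge Hb+Ha+|K|a.
\end{array}
\]
Any two of these regions are separated by at least $H\ge2r$ in some coordinate.

The construction takes polynomial time, so Lemmas~\ref{lem:sound} and~\ref{lem:complete} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
If $3/2<r\le\sqrt{10}/2$, then $(3,1)$ is a ledge and $(1,3)$ is a corner. Thus Lemma~\ref{lem:walls} applies.

Let $r\ge5$, so that $s\ge10$. Then $(s-2,s-2)\notin B$, and~\eqref{eq:corner} gives corners with first coordinates $s-1$ and $s-2$. Suppose that there is no ledge. Then $f(x-1)\le f(x)+1$ for $1\le x\le s-1$. With $y=f(s-1)$, every point of $B$ therefore has $\ell_1$-norm at most $s-1+y$. So $(\lceil(s+y)/2\rceil,\lfloor(s+y)/2\rfloor)\notin B$, and
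\[
(s-1)^2+y^2<4r^2\le\lceil(s+y)^2/2\rceil .
\]
If $s=10$, then $r=5$ and $y=4$, and the second inequality fails. In general, the two inequalities imply $(s-y)^2\le4s-3$, while $y^2\le2s-2$. For $s=11$, these bounds give $y\le4$ and $49\le41$, which is false. For $s\ge12$, they contradict $(2+\sqrt2)^2<12$. Hence there is a ledge, and Lemma~\ref{lem:walls} applies.

In the three remaining ranges of $r$, we have $B=\{z\in\Z^2:\|z\|_\infty<s\}$ with $s=1,2,3$, respectively. The agents then behave as axis-parallel squares, and we use the standard rounding argument for squares in a rectangle (cf.~\cite{Alpert}). Map a position $(x,y)$ to $(\lfloor x/s\rfloor,\lfloor y/s\rfloor)$. Agents that do not overlap have distinct images. Hence a conflict-free plan maps to a plan for point agents on $G_{\lfloor N/s\rfloor}$.

Conversely, process the agents from left to right, and move each one left until its first coordinate is a multiple of $s$. No overlap arises, because $x'\ge x+s$ implies $s\lfloor x'/s\rfloor\ge s\lfloor x/s\rfloor+s$. Then do the same vertically. Every configuration is thus connected to $s$ times its image, where each move of a point agent can be carried out by $s$ transitions. The instance is therefore equivalent to its image, which can be decided in polynomial time by~\cite{KMS}.
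\end{proof}

\section{Conclusion}

For every fixed radius $r\ge30$, LA-MAPF on the empty grid changes from always solvable to PSPACE-complete at $(2/\tau+o(1))N$ agents, for both labeled and unlabeled agents that move one at a time. Without a bound on the number of agents, it is PSPACE-complete for every fixed $r\ge5$. Hence its hardness requires neither obstacles nor a crowded floor.

Three questions remain. We have not proved hardness for simultaneous moves, for the reason given in the correction to Corollary~\ref{cor:variants}. We have not located the threshold for $r<30$. Finally, some radii below $5$, including $r=2$ and $r=3$, have no ledge and are not covered by our results.

\end{document}
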